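# A Regret Lower Bound for Online Selection Among Many Experts in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller chooses online among $N$ expert policies in a finite Markov decision process (MDP) with $A$ actions and arbitrarily many states. The chain induced by each expert is within $C\alpha^t$ of stationarity after $t$ steps. We ask how much the controller can gain from the fact that different experts often recommend the same action. Let $d=\log A/\log(1/\alpha)$, and suppose that $\alpha>1/2$, or that $A$ is a prime power and $\alpha>1/A$. For every $\eta>0$ we find a constant $C$ such that, for all large horizons $T$ and all $N\ge2$, every controller has worst-case regret at least
$$T^{-\eta}\min\{\sqrt{NT},\;T^{(d+2)/(d+3)}\}.$$
For every $C$, this minimum is attained up to logarithms by one of two simple controllers. One treats the experts as unrelated arms, and the other explores uniformly and then commits. We also prove a lower bound for controllers with a limited number of switches.

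## 1 Introduction

Control policies are expensive to train and cheap to run. It is therefore attractive to keep a library of them and decide at run-time which one suits the system. Mazumdar, Dong, Rúbies Royo, Tomlin and Sastry [1] formulated this as a multi-armed bandit problem. Each arm is an *expert* that induces an ergodic Markov chain on a partially observed MDP, and pulling the arm means following that expert for a block of time steps.

Their regret bound contains one term for every suboptimal expert. Their controller sees all of the recommendations, but it credits each reward only to the expert being followed. With few actions and many experts this looks wasteful, since many other experts would have acted identically.

This raises two questions. First, when can sharing data between experts improve on the bandit approach? Second, can the shared data be collected while following good experts, or must the controller pay for separate exploration?

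We measure regret over $T$ steps of the MDP, the time scale that [1] identifies as the one of practical interest. With $A$ actions and mixing bound $C\alpha^t$, let
$$d=\frac{\log A}{\log(1/\alpha)}.$$
Up to logarithms, the bandit approach achieves regret $\sqrt{NT}$, and uniform exploration followed by commitment achieves $T^{(d+2)/(d+3)}$.

Our main result, Proposition 5, is that the smaller of these two rates has the best exponent that can hold for all $C$, uniformly in the number of states. It applies when $\alpha>1/2$, and when $A$ is a prime power and $\alpha>1/A$. In this worst-case sense, shared advice brings no polynomial gain until $N$ exceeds $T^{(d+1)/(d+3)}$. Beyond that point, adaptive exploration brings no polynomial gain over uniform exploration. For four actions and $\alpha=1/2$, for example, the rate is $\min\{\sqrt{NT},T^{4/5}\}$.

The difficulty is that rapid mixing seems to make sharing easy. If two experts have agreed for many mixing times, one expects the rewards of the first to be informative about the second. We construct environments in which this fails. They mix rapidly under every expert, but conditionally on the observations they remember the controller's last disagreement with the best expert.

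### 1.1 Notation

Time starts at $0$, and intervals are sets of integers. Logarithms are natural unless a base is shown. For a stochastic kernel $P$, let $\tau(P)$ be the largest total variation distance between two of its rows. The function $\tau$ is convex, is at most $1$, and satisfies $\tau(PP')\le\tau(P)\tau(P')$.

## 2 Background

The problem of [1], studied further in [2], is close to reinforcement learning with policy advice. There, Azar, Lazaric and Brunskill [3] obtained regret $\tilde O(\sqrt{NT})$ with no dependence on the number of states. Hira et al. [4] recently obtained state-independent bounds for Markovian bandits with hidden states. These methods evaluate each arm from its own rewards.

Without dynamics, sharing is very effective: EXP4 has regret $O(\sqrt{AT\log N})$ [5]. In episodic MDPs, importance sampling also gives logarithmic dependence on $N$ [6], at a cost exponential in the horizon that is unavoidable in general [7, 8]. Structure such as low rank can reduce this cost [9].

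The closest result to ours is by Hu and Wager [10], who study off-policy evaluation in geometrically mixing, partially observed MDPs. In our notation, they show that importance weighting over a short window has error of order $T^{-1/(d+2)}$, and that this is minimax under their mixing and overlap assumptions. Their data come from a given logging policy and carry no cost. If such data could be gathered for free online, one would expect regret $T^{(d+1)/(d+2)}$. Our lower bound is polynomially larger than this.

We borrow several ideas. Our hidden counter is a combination lock, of the kind used in the lower bounds of [7, 10]. Charging for informative switches also underlies the $T^{2/3}$ bound of Dekel et al. [11], which uses adversarial rewards. That an ergodic hidden chain can have a filter that does not forget goes back to Kaijser [12]. The new ingredient is a time-homogeneous mechanism that makes shared information costly while keeping the mixing constants independent of $N$ and $T$.

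## 3 Problem Formulation and Analysis

We first state the problem and record two upper bounds. We then construct the hard environments, show that they mix, and bound the information they release. These pieces combine to give the lower bound.

### 3.1 Problem Statement

Let $\mathcal E$ be a set of $N\ge2$ experts and $\mathcal A$ a set of $A\ge2$ actions. At time $t$ the controller sees an observation $y_t$ and a recommendation $\hat a_t^e$ from each expert. It chooses an expert $e_t$, takes the action $a_t=\hat a_t^{e_t}$, and receives a reward $r_t\in[0,1]$. Its choice may be randomized and may depend on everything it has seen.

The horizon $T\ge2$ is known. A controller has *budget* $B\in\{1,\dots,T\}$ if it never changes experts more than $B$ times. Budget $T$ is no restriction.

### 3.2 Environment and Expert Assumptions

We use the model of [1]. The environment is a finite MDP whose observation is drawn from a distribution depending on the current state. Each expert maps the current observation to an action, possibly using independent randomness.

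We call an instance *$(C,\alpha)$-ergodic*, where $C\ge2$ and $0<\alpha<1$, if each expert induces an irreducible and aperiodic chain $\tilde P_e$ whose stationary distribution $\mu_e$ satisfies
$$\|\tilde P_e^t(s,\cdot)-\mu_e\|_1\le C\alpha^t\qquad\text{for all states }s\text{ and all }t\ge0. \tag{1}$$
The controller knows $C$ and $\alpha$. The numbers of states and observations are unrestricted.

Let $\bar R^e$ be the steady-state reward of $e$, and let $K=C/(1-\alpha)$. By (1), following $e$ from any state gives
$$|\mathbb E r_t-\bar R^e|\le C\alpha^t,\qquad \Big|\mathbb E\sum_{t<n}r_t-n\bar R^e\Big|\le K. \tag{2}$$

**Definition 1 (Regret).** The regret of a controller is
$$\mathrm{Reg}(T)=T\max_e\bar R^e-\mathbb E\sum_{t<T}r_t.$$

When all blocks have the same length $T_0$, this is $T_0$ times the expected block-averaged regret of [1].

### 3.3 Two Simple Controllers

Define
$$\Psi(T,B)=\max\{T^{(d+2)/(d+3)},\;TB^{-1/(d+2)}\},$$
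so that $\Psi(T,T)=T^{(d+2)/(d+3)}$.

**Proposition 1 (Upper bounds).** *The following hold uniformly over $(C,\alpha)$-ergodic instances, with constants depending only on $A$, $C$ and $\alpha$.*

1. *Some controller makes at most $N(1+\log_4T)$ switches and has regret $O(\sqrt{NT\log T})$.*
2. *For every $B$, some controller with budget $B$ has regret $O(\Psi(T,B)\log(NT))$.*

These are routine consequences of known methods. The first is the rate of [3], and the second uses the estimator of [10]. Appendix A contains the proofs.

### 3.4 A Family of Hard Environments

Write $A=q_1\cdots q_r$ as a product of powers of distinct primes, and let $q=\min_iq_i$. Thus $q\ge2$, and $q=A$ when $A$ is a prime power. We identify $\mathcal A$ with the ring $\mathbb F_{q_1}\times\dots\times\mathbb F_{q_r}$.

Assume that $\alpha>1/q$, and fix $\eta>0$. Set
$$\kappa=\min\{\eta/6,\,1/20\},\qquad k=\lceil2/\kappa\rceil,\qquad \lambda=T^{-\kappa},\qquad b=T^{-2\kappa}.$$
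Choose $\beta\in(1/q,\alpha)$ so close to $\alpha$ that $d'=\log A/\log(1/\beta)$ satisfies
$$\frac1{d'+2}-\frac1{d+2}\le\kappa. \tag{3}$$

Throughout this subsection, $N\le T$, and $h$ is a positive integer with $\theta:=\beta^h\ge1/T$. Let $L=\lceil\log_AN\rceil$, so that $L+h=O(\log T)$. We take $T$ large. Asymptotic notation refers to $T\to\infty$ with $A,\alpha,\eta$ fixed, and is uniform in everything else.

#### 3.4.1 Construction of the environments

An observation is a vector $y\in\mathcal A^{\mathcal E}$, and each expert $e$ recommends its own coordinate $y(e)$. We say that $e$ *agrees* at time $t$ if $a_t=y_t(e)$.

A *card* is a pair $(u,\ell)$ consisting of a vector $u\in\mathcal A^{\mathcal E}$ and a label $\ell\in\mathcal A\cup\{\bot\}$. A card is called *blank* if it was created with an independent uniform vector and the label $\bot$. The environment has a hidden *memory* with three parts:

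- a *queue* of $k$ cards, the first of which is the *head*;
- a *pool* of $k$ cards, arranged as a stack;
- a *counter* $c\in\{0,\dots,h+1\}$.

Initially all cards are blank and $c=0$. For each expert $e$, the environment $M_e$ evolves as follows, with independent randomness at every use.

---

**Algorithm 1: One time step of $M_e$**

1. **Select.** Each of the $2k$ cards is selected with probability $\lambda$, and these events are mutually exclusive. A selected card leaves the memory. A selected pool card is always *played*. A selected queue card is played with probability $b$.
2. **Observe.** If a card $(u,\ell)$ is played, set $y_t=u$. Otherwise draw $y_t$ uniformly. The controller then chooses $a_t$.
3. **Reward.** The *penalty* $p_t$ is $1$ if a card was played and its label is neither $\bot$ nor $a_t$, and is $0$ otherwise. Set $\rho_t=1$ if $c=h+1$, and otherwise let $\rho_t$ be a fair bit. Pay $r_t=(1-p_t+\rho_t)/2$.
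4. **Count.** If $e$ agrees and the head was played, set $c\leftarrow1$. If $e$ agrees, the head was not played, $1\le c\le h$, and a coin with success probability $\beta$ succeeds, set $c\leftarrow c+1$. In all other cases set $c\leftarrow0$.
5. **Update.** For each remaining card, draw a uniform $\xi\in\mathcal A$ and replace $(u,\ell)$ by $(u+\xi y_t,\ \ell+\xi a_t)$, where $\bot$ stays $\bot$. Then erase its label to $\bot$ with probability $1-\beta$.
6. **Create.** Create $k$ cards equal to $(y_t,a_t)$. If $e$ disagrees, they replace the queue. If $e$ agrees and the queue lost a card in line 1, the first new card joins the back of the queue.
7. **Store.** Each displaced queue card and each unused new card is pushed onto the pool with probability $b$, and is otherwise discarded. Restore the pool to size $k$ by dropping cards from the bottom or adding a blank there.
8. **Restart.** With probability $T^{-2}$, replace the memory by a uniformly random one.

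---

The state of the MDP consists of the memory at the start of the step, the outcome of line 1, and $y_t$. We keep only the triples that have positive probability given the memory. This state space does not depend on $e$.

Informally, a played card asks for a linear combination of earlier answers, and any single expert answers it consistently. The head usually dates from the last disagreement with $e$. To start the counter, the controller must then contradict its own earlier actions, and it risks a penalty by doing so. The pool ensures that the questions asked do not reveal $e$.

#### 3.4.2 Ergodicity

Cards stay in memory for a long time. The chain nevertheless mixes quickly, because fresh observations re-randomize their vectors.

**Proposition 2 (Ergodicity).** *There is a constant $C=C(A,\alpha,\eta)$ such that every $M_e$ is $(C,\alpha)$-ergodic for large $T$.*

*Proof.* Line 8 gives every transition positive probability, so all induced chains are irreducible and aperiodic.

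Fix an expert $e'$, and let $P$ be the kernel of the memory when $e'$ is followed. Call a step *quiet* if it has no selection, no push and no restart. Whatever the memory, a step is quiet with probability
$$1-\nu=(1-2k\lambda)(1-b)^k(1-T^{-2}).$$
Hence $P=(1-\nu)Q+\nu Q'$, where $Q$ is the kernel of a quiet step and $\nu=o(1)$. Under $Q$, the observations are independent and uniform.

We couple $n$ steps of $Q$ from two arbitrary memories. The two copies use the same coefficients, erasure coins and counter coins, indexed by time and position. Number the steps $1,2,\dots$, and let $\xi_j\in\mathcal A^{2k}$ be the vector of coefficients at step $j$. Let $J$ be the first time at which $\xi_1,\dots,\xi_J$ span $\mathcal A^{2k}$. A union bound over nonzero linear functionals on each $\mathbb F_{q_i}^{2k}$ gives
$$\Pr(J>j)\le\sum_iq_i^{2k-j}\le A^{2k}\beta^j .$$

Let $D_i\in\mathcal A^{\mathcal E}$ be the initial vector in position $i$ of the second copy minus that of the first. If $J\le n$, we can choose $\delta_1,\dots,\delta_J\in\mathcal A^{\mathcal E}$, as functions of the coefficients, such that
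$$D_i+\sum_{j\le J}\xi_j(i)\,\delta_j=0\qquad\text{for all }i\le 2k.$$
Set all other $\delta_j$ to zero. Give the first copy uniform observations $y_j$, and give the second $y_j+\delta_j$. Conditionally on the coefficients and coins, each sequence is independent and uniform, so this is a valid coupling.

After step $J$, the pool vectors of the two copies are equal. If $e'=e$, the queue is never replaced, so the queue vectors are equal too. From then on the copies have the same observations and actions, and components that are equal stay equal. The remaining components coalesce as follows:

- If $e'\ne e$, the queues become equal at the next step with $y_j(e')\ne y_j(e)$.
- The labels in a position become equal when its erasure coin next erases.
- The counters become equal when the counter coin next fails.

The probability that some component is still unequal $j$ steps after $J$ is at most $A^{-j}+(2k+1)\beta^j\le(2k+2)\beta^j$. With $\gamma=(\alpha+\beta)/2$, summing over $J$ gives
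$$\tau(Q^n)\le A^{2k}\beta^n+n(2k+2)A^{2k}\beta^{n-1}\le C_1\gamma^n,$$
where $C_1\ge1$ depends only on $A,\alpha,\eta$.

Now expand $P^n$ into words in $Q$ and $Q'$. A word with $j$ letters $Q'$ has $j+1$ possibly empty runs of $Q$, of total length $n-j$. Therefore, for large $T$,
$$\tau(P^n)\le\sum_j\binom nj\nu^jC_1^{j+1}\gamma^{n-j}=C_1(\gamma+\nu C_1)^n\le C_1\alpha^n .$$
The state at each time $t\ge1$ is drawn from the memory at that time by a fixed kernel. So (1) holds with $C=2C_1/\alpha$. ∎

For the rest of the analysis we omit restarts. This changes the expected total reward of any controller by at most $1$.

#### 3.4.3 A reference process

Call time $t+h+1$ an *opening* if the head is played at time $t$, it is not played in $(t,t+h]$, and $e$ agrees throughout $[t,t+h]$. Let $W(n)$ be the number of openings before time $n$, and let $\Pi(n)=\sum_{t<n}p_t$.

The counter can equal $h+1$ only at an opening, and does so there exactly when its last $h$ coins succeeded. These coins affect nothing else, and different openings use disjoint coins. We may therefore delete the counter and describe $M_e$ as follows: the bits $\rho_t$ at successive openings are read from an independent sequence of Bernoulli$((1+\theta)/2)$ variables, and all other $\rho_t$ are fair. Let $M_e^0$ be the environment in which this sequence is also fair.

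We compare every $M_e^0$ with a single *reference process*. It holds a set of cards, initially empty. At each step, every card in the set is played and removed with probability $\lambda$, these events being mutually exclusive. If the set has more than $2k$ cards, none is played. Lines 2, 3 and 5 then apply, with $\rho_t$ fair. Finally, each of $k$ new cards $(y_t,a_t)$ is added independently with probability $b$. This process does not depend on $e$.

**Proposition 3 (Coupling).** *For every controller and every $e$, we can couple $M_e^0$ with the reference process so that, with probability $1-o(1)$, the following hold before time $T$.*

1. *The two processes have the same $y_t,a_t,p_t,\rho_t$, and they play the same non-blank cards at the same times.*
2. *In $M_e^0$, no card is selected before time $L$, and every interval of at most $L+h+1$ steps contains fewer than $k$ selections.*

*Proof.* Each card faces at most one coin with success probability $b$, in line 1 or in line 7. We may toss this coin when the card is created. Call a non-blank card *genuine* if its coin succeeds.

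Wherever a genuine card is stored, it is played with probability $\lambda$ at each step. It leaves the memory only by being played or by being dropped from the pool. If no genuine card is played, then either no card or a blank card is played. In both cases $p_t=0$, and $y_t$ is uniform and independent of the past. For a blank card this holds because its initial vector has not been used before.

Genuine cards are also created and updated as in the reference process. Thus the genuine cards, observations, actions and rewards evolve by the reference dynamics until a genuine card is dropped. We let the processes coincide until then, and continue them separately afterwards.

A card is dropped only if at least $k$ cards are pushed during its stay in the pool. Let $D=\lceil3\lambda^{-1}\log T\rceil$. The probability that some pushed card stays for $D$ further steps is at most $kT(1-\lambda)^D\le kT^{-2}$. Each step has at most $k$ opportunities for a push. So the probability that some $D+1$ consecutive steps contain $k$ pushes is at most
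$$T\,(k(D+1)b)^k=O(T^{1-k\kappa}\log^kT)=o(1).$$
This proves the first statement. The second fails with probability at most $2k\lambda L+T(2k\lambda(L+h+1))^k=o(1)$. ∎

#### 3.4.4 The price of information

In view of Proposition 3, the controller must use openings to learn about $e$. We next show that it cannot produce openings for many experts at once without paying penalties.

**Proposition 4 (Openings and penalties).** *Let $g,w$ be positive integers, and let $\sigma$ be the first $n$ such that $\Pi(n)=g$ or $n=T$. For every controller,*
$$\frac1N\sum_{e}\Pr\nolimits_{M_e^0}\big(W(\sigma)>w\big)\le\frac1w\left(\frac{3T\log^2T}{N}+6A^{k-h}g\right)+o(1).$$

*Proof.* **Violations.** Consider a card of the reference process that is created at time $s$ and played at time $t$. Its *age* is $m=t-s$. If $\xi_i$ are its coefficients, then
$$y_t=y_s+\sum_{s<i<t}\xi_iy_i,\qquad\text{and its label is }\bot\text{ or }\bar\ell:=a_s+\sum_{s<i<t}\xi_ia_i .$$
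Call $t$ a *violation of age $m$* if $a_t\ne\bar\ell$. The $m-1$ erasure coins of this card affect nothing observable before $p_t$. So, given the actions and observations through time $t$, the earlier rewards, and all creations, plays and coefficients so far, a violation is penalized with probability $\beta^{m-1}\ge A^{-m}$.

Let $V$ be the sum of $A^{-m}$ over all violations before $\sigma$. The event $\{t<\sigma\}$ is determined by earlier penalties, so
$$\mathbb EV\le\mathbb E\,\Pi(\sigma)\le g. \tag{4}$$

**The form of an opening.** In the reference process, let $X_e$ count the times $t\ge L$ with $t+h+1<\sigma$ for which at least one of the following holds:

- (a) $e$ agrees throughout $[t-L,t+h]$;
- (b) $t$ is a violation of some age $m\le L$, and $e$ agrees throughout $(t-m,t+h]$.

We claim that $W(\sigma)\le X_e$ on the event of Proposition 3. Let $t+h+1<\sigma$ be an opening of $M_e^0$. Then $t\ge L$, since no card is selected earlier. If (a) fails, let $s\in[t-L,t)$ be the last time before $t$ at which $e$ disagrees.

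After step $s$, the queue consists of $k$ cards created at time $s$. It is not replaced during $(s,t)$, fewer than $k$ of these cards are selected, and newer cards join at the back. So the head played at time $t$ was created at time $s$. Since $e$ agrees on $(s,t]$,
$$a_t-\bar\ell=y_t(e)-\bar\ell=\big(y_s(e)-a_s\big)+\sum_{s<i<t}\xi_i\big(y_i(e)-a_i\big)=y_s(e)-a_s\ne0 .$$
Thus (b) holds, which proves the claim.

**Counting experts.** Call a time *fresh* if the reference process plays no card. The set of fresh times is determined by the creation and selection coins alone. Conditionally on this set, the observations at fresh times are independent and uniform.

Fix an interval with $f$ fresh times, and fix a sequence of $f$ actions. The number of experts recommending this sequence at those times is binomial with mean $NA^{-f}$. A binomial variable $Z$ satisfies the Chernoff bound $\Pr(Z\ge x)\le2^{-x}$ for $x\ge6\,\mathbb EZ$. We apply it with $x=6NA^{-f}+\log^2T$.

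There are only $T^{O(1)}$ pairs consisting of an interval of length at most $L+h+1$ and an action sequence. By Proposition 3, with probability $1-o(1)$ every such interval has fewer than $k$ times that are not fresh. Hence there is an event $F$ of the reference process, with $\Pr(F)=1-o(1)$, on which every such interval $I\subseteq[0,T)$ satisfies
$$\#\{e:\ e\text{ agrees throughout }I\}\le6NA^{k-|I|}+\log^2T .$$
This covers adaptively chosen actions, because the union bound includes every action sequence.

On $F$, each time $t$ satisfies (a) for at most $6A^k+\log^2T\le2\log^2T$ experts. A violation of age $m\le L$ satisfies (b) for at most $6NA^{k-h-m}+\log^2T$ experts. Therefore, on $F$,
$$\sum_eX_e\le3T\log^2T+6NA^{k-h}V .$$
The proposition follows from (4) and Markov's inequality. ∎

### 3.5 A Regret Lower Bound for Expert Selection in MDPs

We can now state the main result.

**Proposition 5 (Regret lower bound).** *Let $A\ge2$, let $q$ be as in Section 3.4, and suppose that $1/q<\alpha<1$. For every $\eta>0$ there are constants $C$ and $T_*$, depending only on $A,\alpha,\eta$, with the following property. For all $T\ge T_*$, $N\ge2$ and $1\le B\le T$, every controller with budget $B$ has*
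$$\mathrm{Reg}(T)\ge T^{-\eta}\min\{\sqrt{NT},\ \Psi(T,B)\}$$
*on some $(C,\alpha)$-ergodic instance with $A$ actions and $N$ deterministic experts. For unrestricted controllers, the bound is $T^{-\eta}\min\{\sqrt{NT},T^{(d+2)/(d+3)}\}$.*

*Proof.* The bound is the same for all $N\ge T$, and experts can be duplicated, so assume $N\le T$.

If $N<T^{6\kappa}$, we use a one-state MDP whose experts are copies of two arms. The minimax regret of the two-armed Bernoulli bandit is $\Omega(\sqrt T)$ [5], and $\sqrt T\ge T^{-3\kappa}\sqrt{NT}$, which suffices. So assume $T^{6\kappa}\le N\le T$.

**Choice of parameters.** Let
$$\theta_0=\min\Big\{\sqrt{N/T},\ \max\{T^{-1/(d'+3)},\,B^{-1/(d'+2)}\}\Big\},$$
and choose $h$ so that $\beta T^{-\kappa}\theta_0<\theta=\beta^h\le T^{-\kappa}\theta_0$. Set
$$G=\theta b\lambda T,\qquad w=\lfloor\theta^{-2}/2\rfloor,\qquad g=\min\{\lceil G\rceil,\ 2kB+1\}.$$

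Since $6\kappa<1/3$, we have $\theta_0^2\ge T^{6\kappa-1}$. It follows that $\theta\ge1/T$, that $G\to\infty$, and that
$$w=O(T^{1-4\kappa})=o(b\lambda T). \tag{5}$$
Inequality (3) also holds with $3$ in place of $2$, so
$$G\ge\beta\,T^{-5\kappa}\min\{\sqrt{NT},\Psi(T,B)\}. \tag{6}$$

**Some expert has few openings.** We check that the bound in Proposition 4 is $o(1)$. Its first term is $O(T^{-2\kappa}\log^2T)$, because $\theta^2\le T^{-2\kappa}N/T$. Since $A^{-h}=\theta^{d'}$, its second term is $O(\theta^{d'+2}g)$. There are two cases:

- If $\theta_0\le B^{-1/(d'+2)}$, then $g\le2kB+1$ makes this term $O(T^{-2\kappa})$.
- Otherwise $\theta_0\le T^{-1/(d'+3)}$, and $g\le2\theta T$ makes it $O(T^{-3\kappa})$.

So some expert $e$ has $\Pr_{M_e^0}(W(\sigma)\le w)=1-o(1)$.

The event $\{W(\sigma)\le w\}$ is decided before the bit of opening number $w+1$ is read. Under $M_e$ and $M_e^0$, the first $w$ bits have relative entropy at most $w\theta^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence
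$$\Pr\nolimits_{M_e}\big(W(\sigma)\le w\big)\ge\tfrac12-o(1). \tag{7}$$

**Regret decomposition.** In $M_e$ without restarts, the expected total reward of any controller is
$$\tfrac34T-\tfrac12\,\mathbb E\,\Pi(T)+\tfrac\theta4\,\mathbb EW(T).$$
Let $H$ be the number of times the head is played. Under every controller, $H$ is binomial with parameters $T$ and $b\lambda$, and $W(T)\le H$. The controller that always follows $e$ pays no penalty and has
$$\mathbb EW(T)=(T-h-1)\,b\lambda\,(1-b\lambda)^h=(1-o(1))\,\mathbb EH .$$
We compare the given controller with this one, restore the restarts, and apply (2). This gives
$$\mathrm{Reg}(T)\ge\tfrac14\,\mathbb E\big[\Pi(T)+\theta(H-W(T))\big]-o(G)-K-2, \tag{8}$$
where the expectation is taken without restarts. Both terms in the bracket are nonnegative.

**Conclusion.** While a single expert $e'$ is followed, every card created during that time has label $u(e')$ or $\bot$. A card can therefore cause a penalty only if it was present at the start of a step at which the controller switched. Each card is played at most once, so $\Pi(T)\le2kB$.

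Consider the event in (7). If $\Pi(T)\ge g$, then $g\ne2kB+1$, and so $\Pi(T)\ge G$. Otherwise $\sigma=T$ and $W(T)\le w$. By Chebyshev's inequality, $H\ge(1-o(1))b\lambda T$ with probability $1-o(1)$, and then (5) gives $\theta(H-w)\ge(1-o(1))G$.

The bracket in (8) is thus at least $(1-o(1))G$ with probability at least $\frac12-o(1)$. So $\mathrm{Reg}(T)\ge(\frac18-o(1))G$. The result follows from (6), Proposition 2 and $5\kappa<\eta$. ∎

The algorithm of [1] uses blocks whose lengths grow linearly. Proposition 5 limits every selection rule on such a schedule, including rules that use all of the recommendations.

**Corollary 1 (Linearly growing blocks).** *Suppose $\alpha>1/q$, and fix $\eta>0$, $T_0\ge1$ and $c>0$. There is a constant $C$ such that the following holds for all large $T$ and all $N\ge2$. Every controller that switches only between blocks of lengths $\lceil T_0+cn\rceil$, $n\ge0$, has regret at least*
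$$T^{-\eta}\min\{\sqrt{NT},\ T^{1-1/(2d+4)}\}$$
*on some $(C,\alpha)$-ergodic instance.*

*Proof.* Such a controller has budget $O(\sqrt T)$. Apply Proposition 5 with $\eta/2$. ∎

For four actions, $\alpha=1/2$ and $N=T$, the resulting exponent is $7/8$, whereas unrestricted switching achieves $4/5$.

**Corollary 2 (Observed states).** *Proposition 5 remains true if the controller observes the state.*

*Proof.* We use a random encoding of the state, as in lower bounds for rich observations [9]. Let $\mathcal S$ be the common state space of the $M_e$, and let $\mathcal S_y$ be the set of states with observation $y$. Take an integer $n$ divisible by every $|\mathcal S_y|$.

The new states are pairs $(y,j)$ with a tag $j\in\{1,\dots,n\}$. For each $y$, a decoding map assigns equally many tags to each state of $\mathcal S_y$. The new MDP decodes its state, makes a step of $M_e$, and moves to a uniformly random encoding of the result. The experts still recommend their coordinates of $y$. This preserves irreducibility, aperiodicity, (1) and the steady-state rewards.

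Choose the decoding map uniformly at random. Given the past and the next decoded state, the next pair $(y,j)$ has already occurred with probability at most $T|\mathcal S|/n$. Otherwise, by symmetry, its tag is uniform among those not yet used with $y$. So the interaction is within total variation distance $O(T^2|\mathcal S|/n)$ of one in which the controller generates independent uniform tags itself.

The proof of Proposition 5, with $\eta/2$, applies to the latter controller. For large $n$, some decoding map then gives the stated bound. The one-state instances used for small $N$ are already fully observed. ∎

### 3.6 Comments

Propositions 1 and 5 match, up to logarithms and the factor $T^\eta$, for unrestricted controllers. With a budget, they match whenever $B\ge N(1+\log_4T)$ or $\Psi(T,B)\le\sqrt{NT}$.

The lower bound has three restrictions. First, our constant $C$ grows as $\eta\to0$. We have therefore found the best exponent that holds for all $C$, and a smaller exponent may be possible for a particular $C$. Second, we need $\alpha>1/q$, and faster mixing may allow better rates. Third, the hard instances have a number of states exponential in $N$ and depend on $T$. The result does not limit bounds that depend on the number of states.

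## 4 Conclusion

We have studied how far the bandit approach to expert selection can be improved by sharing data between experts. For $\alpha>1/q$, among bounds that hold for every mixing constant $C$ and do not depend on the number of states, the optimal exponent is that of $\min\{\sqrt{NT},T^{(d+2)/(d+3)}\}$. The obstruction is an environment that mixes rapidly under every expert but releases information about many experts at once only when the controller makes a costly switch.

It remains open to find the exponent for a fixed $C$, and for $\alpha\le1/q$.

## A Proof of Proposition 1

**Part 1.** In phase $j=0,1,\dots$, follow each surviving expert for $4^j$ consecutive steps. Let $w_j=c_12^{-j}\sqrt{\log T}$. At the end of the phase, remove every expert whose average reward in the phase is more than $2w_j$ below the best average. There are at most $1+\log_4T$ phases, which gives the bound on switches.

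Let $v_e(s)=\sum_{t\ge0}(\mathbb E[r_t\mid s_0=s]-\bar R^e)$, where $e$ is followed. By (2), $|v_e|\le K$. During a run of $e$, the variables
$$r_t-\bar R^e+v_e(s_{t+1})-v_e(s_t)$$
are martingale differences bounded by $1+2K$. Choose $c_1=c_1(K)$ large. The Azuma–Hoeffding inequality then shows that, with probability at least $1-1/T$, every completed run in every phase $j$ has average within $w_j$ of its steady-state value.

On this event the best expert survives, and every expert used in phase $j\ge1$ is suboptimal by at most $4w_{j-1}$. By (2), a run in phase $j$ contributes $O(2^j\sqrt{\log T})$ to the regret. An expert used for $n_e$ steps in total therefore contributes $O(\sqrt{n_e\log T})$. Since $\sum_en_e=T$, the Cauchy–Schwarz inequality gives the claim. The failure event contributes $O(1)$.

**Part 2.** For $1/T\le\epsilon<1$, let
$$h=\left\lceil\frac{\log(1/\epsilon)}{\log(1/\alpha)}\right\rceil,\qquad M=A^{h+1}\le A^2\epsilon^{-d},\qquad m=\lceil3M\epsilon^{-2}\log(2NT)\rceil .$$
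Explore for $m$ blocks of $h+1$ steps. At each step, choose uniformly among the $A_t\le A$ actions that some expert recommends, and follow an expert recommending it. For a block $I$ with last step $t$, define
$$Z_I^e=r_t\prod_{i\in I}A_i\,\mathbb I\{a_i=\hat a_i^e\}.$$
After exploring, commit to the expert with the largest average of $Z_I^e$.

Given the history and the state at the start of the block, the mean of $Z_I^e$ is the expected reward after following $e$ for $h$ steps. By (2), this is within $C\epsilon$ of $\bar R^e$. Also $0\le Z_I^e\le M$, so its conditional variance is at most $M$.

By Freedman's inequality [13], the average of $m$ martingale differences, each with absolute value and conditional variance at most $M$, exceeds $\epsilon\le 1$ in absolute value with probability at most $2\exp(-m\epsilon^2/(3M))$. So with probability at least $1-1/T$, every estimate is within $(1+C)\epsilon$ of its steady-state reward.

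Let $\Lambda=\log^2(2NT)$. The length of the exploration, and hence the number of switches, is at most $c_2\Lambda\epsilon^{-(d+2)}$ for some $c_2=c_2(A,\alpha)$. Therefore
$$\mathrm{Reg}(T)\le c_2\Lambda\epsilon^{-(d+2)}+2(1+C)\epsilon T+K+1 .$$
Take
$$\epsilon=\max\{(\Lambda/T)^{1/(d+3)},\ (c_2\Lambda/B)^{1/(d+2)}\}.$$
If $\epsilon<1$, the exploration lasts at most $B$ steps and the regret is $O(\epsilon T)=O(\Psi(T,B)\log(NT))$. If $\epsilon\ge1$, following any one expert achieves the same bound. ∎

## References

[1] E. Mazumdar, R. Dong, V. Rúbies Royo, C. Tomlin and S. S. Sastry. A multi-armed bandit approach for online expert selection in Markov decision processes. arXiv:1707.05714, 2017.

[2] V. Rubies-Royo, E. Mazumdar, R. Dong, C. Tomlin and S. S. Sastry. Expert selection in high-dimensional Markov decision processes. arXiv:2010.15599, 2020.

[3] M. G. Azar, A. Lazaric and E. Brunskill. Regret bounds for reinforcement learning with policy advice. *ECML PKDD*, 2013.

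[4] T. Hira, V. Boone, U. Ayesta and I. M. Verloop. Learning in Markovian bandits with non-observable states and constrained decision epochs. arXiv:2606.27448, 2026.

[5] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

[6] M. Kearns, Y. Mansour and A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. *NIPS*, 1999.

[7] A. Krishnamurthy, A. Agarwal and J. Langford. PAC reinforcement learning with rich observations. *NIPS*, 2016.

[8] Z. Jia, G. Li, A. Rakhlin, A. Sekhari and N. Srebro. When is agnostic reinforcement learning statistically tractable? arXiv:2310.06113, 2023.

[9] A. Sekhari, C. Dann, M. Mohri, Y. Mansour and K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*, 2021.

[10] Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*, 51(4), 2023.

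[11] O. Dekel, J. Ding, T. Koren and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.

[12] T. Kaijser. A limit theorem for partially observed Markov chains. *Annals of Probability*, 3(4), 1975.

[13] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3(1), 1975.
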